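# CIRCUMSCRIBED ELLIPSOIDS WITH INCLUSIONS AS SUBSIDIARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

John proved that a convex body in euclidean $m$-space lies between two concentric homothetic ellipsoids of ratio $m$, and of ratio $\sqrt m$ if the body is symmetric.¹⁾ Here a whole family of bodies is to be approximated at once, and every inclusion between the bodies must also hold between their circumscribed ellipsoids. For $m\ge2$ no ratio depending on $m$ alone then suffices. For families in which no chain has more than $h$ members, the best ratio that can be guaranteed has the following exact orders.

| | $h$ fixed, $m\to\infty$ | $m\ge2$ fixed, $h\to\infty$ |
|---|---|---|
| bodies symmetric about the origin | $m^{h/2}$ | $h^{m-1}$ |
| arbitrary convex bodies | $m^{(h+1)/2}$ | $h^{m-1/2}$ |

In the symmetric case the ratio is found for all $m$ and $h$, up to a factor exponential in $\min(m,h)$. For the family of all symmetric bodies between two concentric spheres of radii $1$ and $\kappa$, the exact order is $(\log\kappa)^{m-1}$, with $m$ fixed and $\kappa\to\infty$.

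The closest earlier work concerns a single increasing sequence of bodies.²⁾ For general families, repeated use of John's theorem gives an upper bound exponential in $h$, and I know of no published lower bound beyond his. The basic example below is built from his two extremal symmetric bodies, the cube and the octahedron, placed alternately inside each other.

---

1) F. John: "Extremum problems with inequalities as subsidiary conditions," Courant Anniversary Volume (1948), pp. 187–204, section 4.

2) Y. Makarychev, N. S. Manoj and M. Ovsiankin: "Streaming algorithms for ellipsoidal approximation of convex polytopes," COLT 2022, and "Near-optimal streaming ellipsoidal rounding for general convex polytopes," arXiv:2311.09460. For a sequence of aspect ratio $\kappa$ they obtain $O(\sqrt{m\log\kappa})$ with symmetry and $O(m\log\kappa)$ without it. Their lower bound $\Omega(m\log\kappa/\log m)$ concerns a class of procedures that fix each ellipsoid before seeing the later bodies, whereas here the whole family is known in advance. See also D. P. Woodruff and T. Yasuda: "High-dimensional geometric streaming in polynomial space," FOCS 2022.

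## 1. Necessary conditions for nested ellipsoids.

A *body* is a compact convex set with interior points in the euclidean space $E_m$. "Symmetric" means symmetric about the origin. Except at the start of an induction we assume $m\ge2$. The *height* of a family of bodies is the supremum of the number of members of a strictly increasing chain in it.

A *nested system of ratio $C$* assigns to each body $S$ of the family an ellipsoid $K(S)$, with center $c(S)$, such that

$$c(S)+C^{-1}\big(K(S)-c(S)\big)\subset S\subset K(S),\tag{1a}$$

$$K(S')\subset K(S)\quad\text{whenever } S'\subset S.\tag{1b}$$

Let $C(m,h)$ be the infimum of the $C$ for which every family of symmetric bodies of height at most $h$ has such a system. Define $C^*(m,h)$ in the same way for arbitrary bodies. John's results are $C(m,1)=\sqrt m$ and $C^*(m,1)=m$.

Write $K(S)=c(S)+\{Q_S\le1\}$ with a quadratic form $Q_S$, and let $f_S$ be the norm with unit ball $\frac12(S-S)$. Passing to difference bodies in (1a,b) gives

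$$C^{-2}f_S^2\le Q_S\le f_S^2,\qquad Q_S\le Q_{S'}\ \text{ for } S'\subset S.\tag{2}$$

For symmetric bodies, any forms satisfying (2) conversely define a nested system centered at the origin.

**Theorem I.** *For $m\ge2$ and $n\ge1$,*

$$C(m,2n)\ge\binom{m+n-1}{n},\qquad C(m,2n-1)\ge\frac1{\sqrt m}\binom{m+n-1}{n}.\tag{3}$$

*Any smaller ratio fails for some finite family of symmetric parallelepipeds and affine octahedra, of height at most $2n$ or $2n-1$ respectively.*

Proof:

Let $W=[-1,1]^m$ and $O=\{x:\sum|x_k|\le1\}$. For $0<\sigma<1/m$ put
$$\tau=1-(m-1)\sigma,\qquad \delta=\tau\sigma^{m-1}.$$
Let $\Gamma_l$ be the set of upper triangular matrices $A$ with $|\det A|=\delta^l$. Form the classes
$$\mathcal W^l=\{AW:A\in\Gamma_l\},\qquad \mathcal O^l=\{AO:A\in\Gamma_l\}.$$
Our family is the union of the first $h$ classes in the list

$$\mathcal O^0,\ \mathcal W^1,\ \mathcal O^1,\ \mathcal W^2,\ \mathcal O^2,\ \dots\tag{4}$$

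All bodies of one class have the same volume, so the height is at most $h$. Suppose that for every $\sigma$ this family has a nested system of ratio $C$.

The group $\Gamma_0$ is solvable. It therefore has an invariant mean $\mathfrak M$, that is, a positive linear functional on all bounded functions on $\Gamma_0$ which has $\mathfrak M1=1$ and is invariant under right translations.³⁾ Choose $A\in\Gamma_l$, and take means over $T\in\Gamma_0$:

$$\alpha^l(x)=\mathfrak M\,Q_{TAW}(TAx),\qquad \beta^l(x)=\mathfrak M\,Q_{TAO}(TAx).\tag{5}$$

The functions averaged are bounded by (2). By invariance, these quadratic forms do not depend on the choice of $A$. In particular we may change the sign of any column of $A$, which leaves $AW$ and $AO$ unchanged. Hence both forms are diagonal. Their coefficients $\alpha^l_k,\beta^l_k$ lie in $[C^{-2},1]$. With $\mathbf 1=(1,\dots,1)$, (2) also gives

$$\alpha^l(\mathbf 1)\le1,\qquad \beta^l(\mathbf 1)\le m,\qquad \beta^l(x)\ge C^{-2}\Big(\sum_k|x_k|\Big)^2.\tag{6}$$

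Two kinds of inclusions will be used. Let $J$ have the entry $1$ on and above the diagonal, and $0$ below it. Then $\det J=1$ and $JO\subset W$. Thus $Q_{TAW}(TAJx)\le Q_{TAJO}(TAJx)$, and

$$\alpha^l(Jx)\le\beta^l(x).\tag{7a}$$

Let $D_k$ be the diagonal matrix with $\tau$ in the $k$-th place and $\sigma$ in the others. Then $\det D_k=\delta$ and $D_kW\subset O$, so that $\beta^l(D_kx)\le\alpha^{l+1}(x)$. At the unit vector $e_k$ this reads $\tau^2\beta^l_k\le\alpha^{l+1}_k$.

Let $\sigma\to0$ along a sequence for which all coefficients converge, and keep the same letters for the limits. Relations (6) and (7a) persist. Since the forms are diagonal, we also have

$$\beta^l(x)\le\alpha^{l+1}(x)\quad\text{for all }x.\tag{7b}$$

Alternate use of (7a) and (7b) yields
$$\beta^0(J^{n-1}\mathbf 1)\le\beta^{n-1}(\mathbf 1).$$
The right side is at most $m$ if $h=2n-1$. It is at most $\alpha^n(\mathbf 1)\le1$ if $h=2n$. By repeated summation,

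$$(J^{n-1}\mathbf 1)_k=\binom{m-k+n-1}{n-1},\qquad \sum_k(J^{n-1}\mathbf 1)_k=\binom{m+n-1}{n}.\tag{8}$$

The last inequality in (6) now gives (3).

Finally, the ellipsoids satisfying (1a) for a given body form a compact set, and each condition (1b) is closed. By Tychonoff's theorem, a family with no system of ratio $C$ has a finite subfamily with none. ∎

In particular, no constant allows quadratic forms to be assigned to all norms in the plane so that (2) holds.

---

3) J. von Neumann: "Zur allgemeinen Theorie des Masses," Fund. Math., vol. 13 (1929), pp. 73–116. Averaging quadratic forms by an invariant mean is the device of Sz.-Nagy, Day and Dixmier for bounded representations.

## 2. Sufficient conditions. Order of the best ratio for symmetric bodies.

After multiplying all forms by $C^2$, we may replace (2) by

$$f_S^2\le Q_S\le C^2f_S^2,\qquad Q_S\le Q_{S'}\ \text{ for } S'\subset S.\tag{9}$$

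Let $l(S)$ be the greatest number of members of a chain in the family whose smallest member is $S$. John's theorem supplies forms $P_S$ with $f_S^2\le P_S\le mf_S^2$. The forms $Q_S=m^{l(S)-1}P_S$ satisfy (9) with $C=m^{h/2}$. Together with theorem I this gives the exact value
$$C(m,2)=m.$$
For large $h$ it is better first to replace each norm by a more nearly euclidean one.

**Theorem II.** *Let $m\ge2$. Then*

$$\Big(\frac mh\Big)^{h/2}\le C(m,h)\le\Big(\frac{108\,m}{h}\Big)^{h/2}\qquad\text{for }1\le h\le m,\tag{10a}$$

$$\Big(\frac{h}{2(m-1)}\Big)^{m-1}\le C(m,h)\le\Big(\frac{10\,h}{m-1}\Big)^{m-1}\qquad\text{for }h\ge m-1.\tag{10b}$$

Proof:

With $n=\lceil h/2\rceil$, theorem I gives $C(m,h)\ge m^{h/2}/n!$, and $n!\le n^{n-1}\le h^{h/2}$. With $n=\lfloor h/2\rfloor$ we get
$$C(m,h)\ge\binom{m-1+n}{m-1}\ge\Big(\frac{m-1+n}{m-1}\Big)^{m-1}.$$
These imply the two lower bounds.

For the upper bounds fix $R>1$ and subspaces $0=F_0\subset F_1\subset\dots\subset F_r=E_m$ whose dimensions increase by at most $d$ at each step. Given a norm $f$, put

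$$f_j(x)=\min_{z\in F_{j-1}}f(x-z),\qquad g(x)^2=\sum_{j=1}^rR^{2j-2}f_j(x)^2.\tag{11}$$

The norm $g$ increases with $f$, and $f^2\le g^2\le f^2\sum_jR^{2j-2}$. We shall find a quadratic form $P$ with⁴⁾

$$g^2\le P\le\gamma^2d\,g^2,\qquad \gamma^2=(1+R^{-1})^2(1-R^{-1})^{-3}.\tag{12}$$

For $j\le k$, John's theorem in $F_k/F_{j-1}$ gives a quadratic form $P_{jk}$ on $F_k$ with
$$f_j^2\le P_{jk}\le(k-j+1)\,d\,f_j^2.$$
Define
$$P(x)=\frac1{1-R^{-1}}\ \min\sum_{j\le k}R^{j+k-2}P_{jk}(x^k),$$
where the minimum extends over all decompositions $x=x^1+\dots+x^r$ with $x^k\in F_k$. This is the minimum of a positive definite form over the fibers of a linear surjection, so it is a quadratic form.

For every decomposition, $f_j(x)\le\sum_{k\ge j}f_j(x^k)$. By Cauchy's inequality,
$$f_j(x)^2\le\frac1{1-R^{-1}}\sum_{k\ge j}R^{k-j}P_{jk}(x^k).$$
Multiplying by $R^{2j-2}$ and summing gives $g^2\le P$.

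For the other inequality choose $y^k\in x+F_{k-1}$ with $f(y^k)=f_k(x)$, and put $y^{r+1}=0$, $f_{r+1}=0$. The vectors $x^k=y^k-y^{k+1}$ form a decomposition of $x$, and $f(x^k)\le f_k(x)+f_{k+1}(x)$. Since $\sum_{i\ge0}(i+1)R^{-i}=(1-R^{-1})^{-2}$,
$$P(x)\le\frac{d}{(1-R^{-1})^3}\sum_kR^{2k-2}\big(f_k(x)+f_{k+1}(x)\big)^2\le\gamma^2d\,g(x)^2.$$
This proves (12).

Let $g_S$ and $P_S$ correspond to $f_S$. If $S'\subset S$, then $P_S\le\gamma^2d\,g_{S'}^2\le\gamma^2d\,P_{S'}$. Hence the forms $Q_S=(\gamma^2d)^{l(S)-1}P_S$ are correctly ordered, and

$$C(m,h)^2\le(\gamma^2d)^h\sum_{j=1}^rR^{2j-2}.\tag{13}$$

For $h\le m$ take $r=h$, $d=\lceil m/h\rceil\le2m/h$ and $R=3$. Then $\gamma^2=6$ and the sum is at most $9^h$. This gives (10a).

For $h\ge m-1$ take $r=m$, $d=1$ and $R=1+\frac{5h}{2(m-1)}$. In general

$$\gamma\le\exp\frac{5}{2(R-1)},\tag{14}$$

so here $\gamma^h\le e^{m-1}$. As $3.5\le R\le3.5h/(m-1)$, (13) gives
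$$C(m,h)\le1.05\,(eR)^{m-1}\le\Big(\frac{10h}{m-1}\Big)^{m-1}.\qquad∎$$

---

4) Geometric weights along a flag are the usual means of making a triangular matrix nearly diagonal. The two descriptions used for (12), by best approximations and by decompositions, are modeled on the equivalence of the $K$- and $J$-methods. See J. Bergh and J. Löfström: "Interpolation Spaces" (1976), chapters 3 and 7.

## 3. Application to bodies without a common center.

We first construct systems for arbitrary families of height at most $h$. In this section $l(S)$ is the greatest number of members of a chain whose *largest* member is $S$.

Let $c+L$, with $L=-L$, be the ellipsoid of least volume containing $S$. John's theorem III and his inequality (24) for the breadth state that
$$c+m^{-1}L\subset S,\qquad L\subset\sqrt m\cdot\tfrac12(S-S).$$
If $c'+L'$ belongs to a body $S'\subset S$, it follows that $c'\in c+L$ and $L'\subset\sqrt m\,L$. Put $\rho_1=1$ and $\rho_{l+1}=1+\sqrt m\,\rho_l$. The ellipsoids $c+\rho_{l(S)}L$ are then nested, and

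$$C^*(m,h)\le m\rho_h\le h\,m^{(h+1)/2}.\tag{15}$$

For large $h$ we use (11) and (12) with $F_j=\operatorname{span}(e_1,\dots,e_j)$, $d=1$ and $R=h+1$. The centroid $z$ of a body satisfies the classical inclusion⁵⁾

$$z-S\subset m(S-z),\tag{16}$$

and hence $z+(S-S)/(m+1)\subset S$. Join $z$ to a point of $S$ on the farther of the two supporting planes $x_m=\text{const}$. Let $c=c(S)$ be the point of this segment midway between the planes. It gives weight at least $\frac12$ to $z$, so

$$c+\frac{S-S}{2(m+1)}\subset S.\tag{17}$$

Let $S'\subset S$, and mark the quantities belonging to $S'$ by primes. Since $f(c'-c)\le2$, we have $f_j(x-c)\le f'_j(x-c')+2$. A better estimate holds for $j=m$. If $t\le1$ is the ratio of the widths of $S'$ and $S$ in the direction $e_m$, then
$$f_m(x-c)\le t\,f'_m(x-c')+1-t.$$
By convexity, $f_m(x-c)^2\le f'_m(x-c')^2+1$. Consequently
$$g(x-c)\le\big(g'(x-c')^2+R^{2m-2}\big)^{1/2}+3R^{m-2}.$$
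Thus, for $\rho\ge R^{m-1/2}$,

$$g'(x-c')\le\rho\quad\text{implies}\quad g(x-c)\le(1+4/R)\rho.\tag{18}$$

Now put $\rho_l=R^{m-1/2}\gamma^l(1+4/R)^l$ and
$$K(S)=\{x:P_S(x-c)\le\gamma^2\rho_{l(S)}^2\}.$$
By (12) and (18) these ellipsoids are nested. They contain their bodies, because $g(x-c)\le R^{m-1}+3R^{m-2}\le\rho_1$ on $S$. Also $K(S)-c\subset\gamma\rho_h\cdot\frac12(S-S)$. From (14) and (17) we conclude that

$$C^*(m,h)\le e^9(m+1)(h+1)^{m-1/2}.\tag{19}$$

For the lower bounds we may assume $h\ge2$. We repeat the construction of section 1 with two changes. First, $\Gamma_l$ now consists of all *affine* maps with upper triangular linear part of determinant $\pm\delta^l$. The group $\Gamma_0$ is still solvable. In the arguments of quadratic forms, as in (5), only the linear parts of the maps act. Second, we replace $\mathcal O^0$ in (4) by the class of simplices $T\Delta$, $T\in\Gamma_0$, where
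$$\Delta=\{x:x_k\ge0,\ \textstyle\sum x_k\le2\}.$$
Let $C>C^*(m,h)$. Relations (6) and (7a,b) hold for $l\ge1$ as before, since they depend only on (2).

Pull the ellipsoid of $T\Delta$ back by $T$, and call the resulting center and form $c$ and $Q$. By (1a), $c_k\ge C^{-1}Q(e_k)^{-1/2}$, and so $\sum_kQ(e_k)^{-1/2}\le2C$. The simplex contains a translate of $D_kW$, whence $\tau^2\,\mathfrak MQ(e_k)\le\alpha^1_k$. Jensen's inequality and the limit $\sigma\to0$ give
$$\sum_k(\alpha^1_k)^{-1/2}\le2C.$$
Put $n=\lceil h/2\rceil$ and $x=J^{n-1}\mathbf 1$. By (6) and (7a,b), $\alpha^1(x)\le m^{2n-h}$. Hölder's inequality therefore gives
$$\Big(\sum_kx_k^{2/3}\Big)^{3/2}\le\alpha^1(x)^{1/2}\sum_k(\alpha^1_k)^{-1/2}\le2C\,m^{n-h/2}.$$
By (8), at least $m/2$ of the $x_k$ are at least $(m/2)^{n-1}/(n-1)!$. Hence

$$C^*(m,h)\ge\frac{m^{(h+1)/2}}{2^{n+3/2}(n-1)!}.\tag{20}$$

To match (19) we use the displacement of the centers. Suppose $c'+\{Q'\le1\}\subset c+\{Q\le1\}$. If $Q'(x)=1$, then $Q(c'-c\pm x)\le1$, and so $Q(x)\le1-Q(c'-c)$. Therefore

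$$\log Q(x)+Q(c'-c)\le\log Q'(x)\quad\text{for all }x\ne0.\tag{21}$$

For $A\in\Gamma_l$ put $u^l=\mathfrak M\log Q_{TAW}(TAe_1)$. This does not depend on $A$, and
$$-2\log C\le u^l\le\log\alpha^1_1\Big|_{\,\alpha^1\text{ replaced by }\alpha^l}=\log\alpha^l_1$$
by (2) and Jensen's inequality.

The cube $W$ contains the two thin boxes $\pm\tau e_m+D_1W$, whose images under $TA$ belong to $\mathcal W^{l+1}$. Pull the three ellipsoids back by $TA$. Let $c,Q$ belong to the cube and let $c_\pm$ be the centers for the boxes. Put $p=\frac12(c_+-c_-)$. Then
$$\tfrac12\big(Q(c_+-c)+Q(c_--c)\big)\ge Q(p).$$
The points $c_\pm$ lie in their boxes, so $\tau e_m=p+se_1+\sigma w$ with $|s|\le1$ and $w\in W$. It follows that
$$\tau^2Q(e_m)\le3\big(Q(p)+Q(e_1)+\sigma^2\big).$$
Apply (21) at $x=e_1$ to both boxes and take means. This gives
$$u^l+\mathfrak MQ(p)\le u^{l+1}-2\log\tau.$$
Passing again to a subsequential limit as $\sigma\to0$, we obtain

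$$u^{l+1}-u^l\ge\max\big(0,\ \tfrac13\alpha^l_m-\alpha^l_1\big).\tag{22}$$

Now let $n=\lfloor h/2\rfloor$. For $1\le t\le n$ let $a_t,b_t,v_t$ be the values of $\alpha^l_1,\alpha^l_m,u^l$ at $l=n+1-t$. By (7a,b), $\alpha^l(J^se_m)\le\alpha^{l+s}_m$. The last coordinate of $J^se_m$ is $1$, and the first is
$$\binom{m+s-2}{m-1}\ge\max\Big(s,\ \frac{s^{m-1}}{(m-1)!}\Big).$$
Hence $b_t$ is non-increasing, $a_{1+s}\le s^{-2}$, and

$$\sum_ta_t<3,\qquad a_{2t}\le(m-1)!^2\,t^{2-2m}\,b_t.\tag{23}$$

Put $H(t)=v_t+(2m-1)\log t$, so that $H(1)\le0$. Let $4t\le n$. From $v_{4t}\le\log a_{4t}$ and (23),
$$H(4t)\le\log\big(4^m(m-1)!^2\,t\,b_{2t}\big).$$
From (22) and (23), $v_t-v_{4t}\ge v_t-v_{2t}\ge\frac13tb_{2t}-3$, and so
$$H(4t)\le H(t)+(2m-1)\log4+3-\tfrac13tb_{2t}.$$
If $tb_{2t}\ge12m$, the second estimate gives $H(4t)\le H(t)$. Otherwise we use the first. By induction,
$$H(t)\le\log\big(12m\,4^m(m-1)!^2\big)$$
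whenever $t\le n$ is a power of $4$. The largest such $t$ is at least $h/12$. Since $v_t\ge-2\log C$,

$$C^*(m,h)^2\ge\frac{(h/12)^{2m-1}}{12m\,4^m(m-1)!^2}.\tag{24}$$

Relations (15), (19), (20), (24) and John's value $C^*(m,1)=m$ establish the following result.

**Theorem III.** *For each fixed $h\ge1$, the quotient $C^*(m,h)/m^{(h+1)/2}$ lies between two positive constants depending only on $h$. For each fixed $m\ge2$, the quotient $C^*(m,h)/h^{m-1/2}$ lies between two positive constants depending only on $m$.*

## 4. The family of all symmetric bodies between two spheres.⁶⁾

Let $M(m,\kappa)$ be the least ratio of a nested system for all symmetric bodies between the spheres of radii $1$ and $\kappa$ about the origin. The minimum exists by the compactness argument of section 1, and only the quotient of the radii matters. Clearly $M(1,\kappa)=1$.

We use the normalization (9), write $Q[f]$ for the form assigned to a norm $f$, and denote points of $E_m$ by $(x,y)$ with $x\in E_{m-1}$. Both estimates proceed by induction on $m$. The lower one uses bodies that can be fitted into each other by a fixed compression, in place of the very thin boxes of section 1.

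Let $g$ be any norm on $E_{m-1}$ with $|x|\le g(x)\le\kappa|x|$. Put
$$\varphi(x,y)=\max\big(g(x)+\tfrac13|y|,\ |y|\big),\qquad \psi(x,y)=\max\big(g(x)+\tfrac23|y|,\ |y|\big).$$
For every $u$ with $g(u)=\frac13$,

$$\varphi(x\pm yu,y)\le\psi(x,y),\qquad \psi(x,y)\le\varphi(x,2y),\qquad \psi(x,y)\le\varphi(2x,y).\tag{25}$$

Fix an integer $N\ge1$ and put $\rho=mN^32^N$. For integers $0\le i,j\le N$ and $\theta\in[0,1)^{m-1}$ let
$$L_{ij\theta}(x,y)=\big(2^{-j}x+2^{-i}\rho y\theta,\ 2^{-i}\rho y\big).$$
The unit balls of $\varphi\circ L_{ij\theta}^{-1}$ and $\psi\circ L_{ij\theta}^{-1}$ lie between the spheres of radii $(2^{N+1}\kappa\sqrt m)^{-1}$ and $2\rho\sqrt m$. The quotient of these radii is $\lambda\kappa$, where $\lambda=4m^2N^34^N$.

Take one system of ratio $C=M(m,\lambda\kappa)$ for all symmetric bodies between these spheres, and put
$$\Phi_{ij\theta}=Q[\varphi\circ L_{ij\theta}^{-1}]\circ L_{ij\theta},\qquad \Psi_{ij\theta}=Q[\psi\circ L_{ij\theta}^{-1}]\circ L_{ij\theta}.$$
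Let $\Phi_{ij},\Psi_{ij}$ be their averages over $\theta$, formed with a fixed invariant mean on the group $[0,1)^{m-1}$ under addition modulo $1$. For $i,j<N$, the last two inequalities in (25) give

$$\Psi_{ij}(u,0)\le\Phi_{i+1,j}(u,0),\qquad \Psi_{ij}(0,1)\le\Phi_{i,j+1}(0,1).\tag{26}$$

With $\eta=2^{i-j}u/\rho$, the first inequality in (25) gives
$$\Phi_{i,j,\theta\mp\eta}\big(\pm(z+1)u,1\big)\le\Psi_{ij\theta}(\pm zu,1),$$
provided $\theta\mp\eta\in[0,1)^{m-1}$. For either sign, the exceptional $\theta$ lie in $m-1$ slabs of width at most $1/(mN^3)$. By invariance they form a set of mean at most $N^{-3}$. For $0\le z\le N-1$ the left side, with its index reduced modulo $1$, never exceeds $C^2N^2$. Taking means and averaging the two signs, we get

$$(z+1)^2\Phi_{ij}(u,0)+\Phi_{ij}(0,1)\le z^2\Psi_{ij}(u,0)+\Psi_{ij}(0,1)+C^2/N.\tag{27}$$

Insert (26), choose $z=N-1-i$, and sum over $0\le i,j<N$. The terms at $(u,0)$ telescope in $i$, and those at $(0,1)$ telescope in $j$. Since $\Phi_{iN}(0,1)\le C^2$,
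$$N^2\sum_{j<N}\Phi_{0j}(u,0)\le2NC^2.$$
The form $P[g](x)=N^{-1}\sum_{j<N}\Phi_{0j}(x,0)$ does not depend on $u$, and it increases with $g$. We have shown that $g^2\le P[g]\le18C^2N^{-2}g^2$. Thus

$$M(m,\lambda\kappa)\ge\frac N5\,M(m-1,\kappa).\tag{28}$$

For the opposite estimate let $\kappa\ge2$, and let $P[g]$ be a system of ratio $C'=M(m-1,\kappa)$ on $E_{m-1}$. Consider a norm $f$ on $E_m$ with $|\cdot|\le f\le\kappa|\cdot|$. Put
$$g=f(\cdot,0),\qquad b=\min_xf(x,1).$$
Let $V$ be the volume of the unit ball of $f$, and let $(qs,q)$ be the centroid of its half $y\ge0$. By (16), $1/q\le(m+1)b$, and hence $f(s,1)\le(m+1)b$. As $b|y|\le f(x,y)$,

$$g(x-ys)\le(m+2)f(x,y),\qquad f(x,y)\le g(x-ys)+(m+1)b|y|.\tag{29}$$

Let $\omega_m$ be the volume of the euclidean unit ball, and set
$$\varepsilon=\frac1{m\log\kappa},\qquad w=\Big(\frac{\omega_m}V\Big)^{\varepsilon}\in[1,e],\qquad \Lambda=\frac{4(m+1)(m+2)C'}{\varepsilon}.$$
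Define
$$Q[f](x,y)=2w\big(P[g](x-ys)+\Lambda^2b^2y^2\big).$$
By (29), $f^2\le Q[f]\le16\Lambda^2f^2$.

To check the order, take two distinct such norms $f_1\le f_2$, and index their quantities accordingly. The integral of $x-ys_1$ over the larger half-ball is $0$. Over the smaller one it is $\frac12V_2q_2(s_2-s_1)$. Estimating the integral over their difference by (29) gives
$$g_1(s_2-s_1)\le(m+1)(m+2)\,b_2\,(V_1/V_2-1).$$
The last factor may also be replaced by $1$, as (29) for $f_1$ at the point $(s_2,1)$ shows.

Put $\xi=w_2/w_1-1$, so that $\xi\ge\varepsilon\log(V_1/V_2)>0$. Since $\min(1,t-1)\le2\log t$ for $t\ge1$, we obtain
$$P[g_1](s_2-s_1)\le\tfrac14\Lambda^2b_2^2\xi^2.$$
As $1+\xi\le e<4$, it follows that
$$\begin{aligned}
P[g_1](x-ys_1)&\le(1+\xi)P[g_1](x-ys_2)+(1+\xi^{-1})\,y^2P[g_1](s_2-s_1)\\
&\le(1+\xi)P[g_2](x-ys_2)+\xi\Lambda^2b_2^2y^2.
\end{aligned}$$
Together with $b_1\le b_2$, this gives $Q[f_1]\le Q[f_2]$. Therefore

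$$M(m,\kappa)\le4\Lambda\le48m^3\log\kappa\cdot M(m-1,\kappa).\tag{30}$$

It remains to iterate (28) and (30). For $\kappa\ge(2m)^{9m}$ take $N=\lfloor\log\kappa/(4.5m)\rfloor$. Then $N\ge\log\kappa/(9m)\ge\log2m$. Since $N^3\le3^N$, we have $\lambda\le4m^212^N\le e^{4.5N}$, and so $\lambda^{m-1}\le\kappa$. This proves:

**Theorem IV.** *For $m\ge2$ and $\kappa\ge(2m)^{9m}$,*
$$\Big(\frac{\log\kappa}{45\,m}\Big)^{m-1}\le M(m,\kappa)\le\big(48\,m^3\log\kappa\big)^{m-1}.$$
*The upper bound holds for all $\kappa\ge2$.*

The lower bounds of theorem I are exact for $h=1$ and $h=2$. I have not determined $C(m,h)$ exactly for any larger $h$. In particular it remains open whether, for fixed $m$, the quotient $C(m,h)/h^{m-1}$ tends to the value $1/\big(2^{m-1}(m-1)!\big)$ supplied by the cubes and octahedra.

---

5) See T. Bonnesen and W. Fenchel: "Theorie der konvexen Körper," §34.

6) Two order-preserving rules are evident for this family. One assigns the outer sphere to every body and has ratio $\kappa$. The other uses the unnormalized ellipsoid of inertia, for whose monotonicity see "Volume inequalities and matrix Mahler conjectures for inertia ellipsoids," arXiv:2612.28784, theorem 2.2. That ellipsoid is homogeneous of degree $(m+2)/2$ in the body, so it also loses a power of $\kappa$.
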